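\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Stationary Point of Mean Field D2D Collaboration: A Monotone Contraction Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Device-to-device (D2D) collaboration lets mobile users pass tasks to less loaded neighbors. Wang, Ye and Lui describe it by a mean field model with finitely many degree classes, and their main theorem asserts global exponential convergence to a unique stationary point. In this paper, we give a short and self-contained proof based on a \emph{single Euler step} of the model. This step preserves order and contracts toward the stationary point in a weighted $\ell^1$ norm with \emph{closed-form weights}. For every load below one, we prove that exactly one workload distribution is stationary and that it attracts every workload distribution. The convergence is exponential, with an explicit rate, whenever the initial workload has an exponential tail. The original statement omits this tail condition. We show that it is \emph{necessary}, so our proof covers every initial state for which the assertion is true.
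\end{abstract}

\section{Introduction}
Mobile devices have little computing power, and their workloads fluctuate. A busy user can therefore gain from handing a task to a nearby device. The power of two (Po2) choices does this without a coordinator: the user polls one neighbor, and the task joins the shorter of the two queues. Wang, Ye and Lui~\cite{wang} model this device-to-device (D2D) collaboration by an infinite system of ordinary differential equations (ODEs), indexed by degree and queue length. Their offloading and pricing design is built on its steady state, and thus on their main result~\cite[Theorem~3]{wang}, which asserts a unique stationary point with global exponential attraction.

Proving this result involves three difficulties. First, with heterogeneous degrees \emph{no formula} for the stationary point is known. Existence is approached in~\cite{wang} through an auxiliary map and Brouwer's theorem. Second, the state need not lie above or below the stationary point. This is usually handled by a \emph{comparison principle} for the ODEs~\cite{wang}, or by differentiating an infinite sum of absolute values~\cite{mitz}. Third, queues are \emph{unbounded}, so the distance must weight the queue lengths correctly. The decreasing weights of~\cite{wang} do not give the decay claimed there (Section~\ref{Sec:discussion}). The increasing weights of Mitzenmacher~\cite{mitz} do give decay, but his analysis covers a single class and constructs them in two separate ranges.

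In this paper, we handle all three difficulties with one map, the Euler step of the ODE system. We use only that it preserves order and that its average increments telescope. Our contributions, valid for every finite degree set and every load $\rho<1$, are as follows:
\begin{itemize}[leftmargin=*]
\item We obtain the stationary point as an \emph{increasing limit} of Euler steps from the empty system. No fixed point theorem is needed.
\item We prove \emph{one contraction inequality}, with weights given by a single product. It immediately yields uniqueness among workload distributions, and an explicit exponential rate for initial states with an exponential tail. We neither compare ODE trajectories nor differentiate a norm.
\item We determine the \emph{exact scope} of the theorem. The same inequality gives convergence from every workload distribution, and a short converse shows that exponential convergence forces an exponential initial tail.
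\end{itemize}
The proof combines Mitzenmacher's idea of increasing weights with the lattice argument of Crandall and Tartar~\cite{ct}. It invokes no result from these papers or from~\cite{wang}.

\section{System Model}
\subsection{System Overview}
A user has degree $k$ with probability $p(k)>0$, where $k$ ranges over a finite set $\mathcal{K}$ of positive integers. Let $\bar k$ be the mean degree and $\kappa=k_{\max}/\bar k$. Each user generates tasks at rate $\lambda$, keeps a fraction $x_c\in[0,1]$ for collaboration, and serves tasks at rate $\mu>\lambda$. We measure time in units of $1/\mu$ and assume throughout only that
\[
0\le \rho=x_c\lambda/\mu<1 .
\]

Let $s_{k,i}$ be the fraction of $k$-degree users with at least $i$ tasks. The state $\bm s=\{s_{k,i}\}$ lies in
\[
\mathcal S=\{\bm s:\ 1=s_{k,0}\ge s_{k,1}\ge\cdots\ge0,\ \forall k\in\mathcal K\}.
\]
The order $\preceq$, minimum $\wedge$, positive part $(\cdot)^+$ and absolute value are taken coordinate-wise. For any array $\bm u$, define
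\[
\bar u_i=\sum_{k}p(k)u_{k,i},\qquad
\tilde u_i=\sum_{k}\frac{kp(k)}{\bar k}u_{k,i}.
\]
Both are averages, so $\bar s_i,\tilde s_i\in[0,1]$ on $\mathcal S$. Also, $0\le\tilde u_i\le\kappa\bar u_i$ if $\bm u\succeq\bm 0$.

A state is \emph{proper} if $\bar s_i\to0$. The proper states are exactly the workload distributions of~\cite[Eq.~(3)]{wang}, that is, the tail sums of probability distributions. A state has an \emph{exponential tail} if $\bar s_i=O(\theta^i)$ for some $\theta\in(0,1)$. This includes every state with bounded queue lengths, and hence every configuration of finitely many users.

\subsection{ODE System}
The mean field model~\cite[Eq.~(10)]{wang}, for both static and dynamic graphs, is $\dot{\bm s}=\bm F(\bm s)$. Here $F_{k,0}=0$ and, for $i\ge1$,
\begin{equation}\label{Eq:ODE}
F_{k,i}(\bm s)=\rho(s_{k,i-1}-s_{k,i})z_{k,i}(\bm s)-(s_{k,i}-s_{k,i+1}),
\end{equation}
where
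\begin{align*}
z_{k,i}(\bm s)&=\frac12\sum_{k'}\frac{k'+k}{\bar k}p(k')(s_{k',i-1}+s_{k',i})\\
&=\frac12(\tilde s_{i-1}+\tilde s_i)+\frac{k}{2\bar k}(\bar s_{i-1}+\bar s_i).
\end{align*}
The function $z_{k,i}$ is linear with nonnegative coefficients. It lies in $[0,1+\kappa]$ when all coordinates lie in $[0,1]$.

A stationary point is a state $\bm s^*$ with $\bm F(\bm s^*)=\bm 0$. In~\cite{wang}, the distance to it is measured by
\[
\phi(\bm s)=\sum_{i\ge1}2^{-i}|\bar s_i-\bar s^*_i|\le\|\bm s-\bm s^*\|_\infty .
\]
Like the theorem we are proving, our results concern the ODE system itself, and not how well it approximates a finite network.

\section{Mean Field D2D Collaboration}
In this section, we record the two properties of Eq.~\eqref{Eq:ODE} on which the proof rests.

\subsection{Conservation of Tasks}
The average of $(s_{k,i-1}-s_{k,i})z_{k,i}(\bm s)$ under $p$ is
\[
\tfrac12(\bar s_{i-1}-\bar s_i)(\tilde s_{i-1}+\tilde s_i)
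+\tfrac12(\tilde s_{i-1}-\tilde s_i)(\bar s_{i-1}+\bar s_i),
\]
which equals $\bar s_{i-1}\tilde s_{i-1}-\bar s_i\tilde s_i$. Hence the average drift telescopes: for $i\ge1$,
\begin{equation}\label{Eq:flux}
\bar F_i=f_i-f_{i+1},\qquad f_i(\bm s)=\rho\,\bar s_{i-1}\tilde s_{i-1}-\bar s_i .
\end{equation}
The flux $f_i$ is the net rate at which tasks enter queue positions $i$ and above.

\subsection{Coordinate-wise Dominance}
For a step size $0<h\le1/(2+\kappa)$, define the Euler step
\[
T_h\bm s=\bm s+h\bm F(\bm s).
\]
We write $T$ when $h$ is fixed. Its fixed points are the stationary points.

\begin{lem}\label{lem:euler}
a) $T$ maps $\mathcal S$ into itself, and $T\bm s\preceq T\bm y$ whenever $\bm s\preceq\bm y$ in $\mathcal S$.

b) For every $\bm s(0)\in\mathcal S$, the ODE system has a unique solution in $\mathcal S$. For $t>0$, it satisfies $\bm s(t)=\lim_{m\to\infty}T_{t/m}^{\,m}\bm s(0)$ in $\|\cdot\|_\infty$.
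\end{lem}

The proof is in Appendix~\ref{App:euler}. By part b), an estimate for one step passes to the whole trajectory.

\section{Stationary Point for State Evolution}
We now construct the stationary point and show that the Euler step contracts toward it.

\subsection{Stationary Point}
\subsubsection{Existence of stationary point}
Starting from the empty system, the iterates of $T$ increase. Their fluxes are therefore nonnegative, which keeps their tails below a geometric sequence.

\begin{thm}\label{thm:exist}
There is a stationary point $\bm s^*\in\mathcal S$ with $\bar s^*_i\le\rho^i$ for all $i\ge1$.
\end{thm}

The proof is in Appendix~\ref{App:exist}. From now on, $\bm s^*$ denotes this point.

\subsubsection{Uniqueness and convergence}
Consider a discrepancy between a state and $\bm s^*$ at level $i$. Service moves it down at rate $1$, and it disappears at level $0$. Arrivals move it up at rate at most $\rho(1+\kappa\rho^i)$. The factors $1+\kappa\rho^i$ have a finite product, so we can divide them out of the weights.

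\textbf{Weighted norm}. Fix any $r>1$ with $\rho r<1$. For $i\ge1$, set
\begin{equation}\label{Eq:weights}
w_i=\frac{r^i}{\prod_{j=1}^{i-1}(1+\kappa\rho^j)},\qquad W_i=w_1+\cdots+w_i,
\end{equation}
and define, ignoring level $0$,
\begin{equation}\label{Eq:norm}
\|\bm u\|=\sum_{i\ge1}W_i\,\overline{|u|}_i
=\sum_{i\ge1}w_i\sum_{j\ge i}\overline{|u|}_j\in[0,\infty].
\end{equation}
Let $P=\prod_{j\ge1}(1+\kappa\rho^j)<\infty$ and $M=Pr/(r-1)$. For $j\le i$ we have $w_j\le Pr^{j-i}w_i$ and $w_j\le r^j$. Summing over $j$, and noting $w_1=r$, gives
\begin{equation}\label{Eq:W}
W_i\le Mw_i,\qquad 1\le W_i\le \frac{r^{i+1}}{r-1}.
\end{equation}
In particular, $\|\bm s^*\|<\infty$. Moreover, $\|\bm s-\bm s^*\|$ is an upper bound for both $\phi(\bm s)$ and $\min_kp(k)\,\|\bm s-\bm s^*\|_\infty$.

\textbf{One-step contraction}. The next lemma is the core of the proof. The case $\epsilon=0$ suffices for uniqueness and the exponential rate. Positive $\epsilon$ is needed only for heavy-tailed initial states.

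\begin{lem}\label{lem:contract}
Let $\epsilon\ge0$ be such that
\[
\delta_\epsilon=\frac{1-\rho r(1+\kappa\epsilon)}{M}>0 .
\]
If $\bm s,\bm y\in\mathcal S$ and $\min(\bar s_i,\bar y_i)\le\rho^i+\epsilon$ for all $i\ge1$, then
\[
\|(T\bm s-T\bm y)^+\|\le(1-h\delta_\epsilon)\,\|(\bm s-\bm y)^+\| .
\]
\end{lem}

The proof is in Appendix~\ref{App:contract}. Only one of the two states needs a small tail, so no bound along the trajectory is required. Adding the inequalities for the pairs $(\bm s,\bm s^*)$ and $(\bm s^*,\bm s)$ gives
\begin{equation}\label{Eq:contract}
\|T\bm s-\bm s^*\|\le(1-h\delta_0)\|\bm s-\bm s^*\|,\qquad\forall\bm s\in\mathcal S.
\end{equation}

\textbf{Unique stationary point}. A proper stationary point has zero flux and therefore finite norm. Eq.~\eqref{Eq:contract} then identifies it, as detailed in Appendix~\ref{App:unique}.

\begin{thm}\label{thm:unique}
The point $\bm s^*$ is the only proper stationary point.
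\end{thm}

\textbf{Global convergence}. Iterating the contraction gives the main theorem.

\begin{thm}\label{thm:main}
For every finite degree set and every $\rho\in[0,1)$, the trajectory from any proper state converges in $\|\cdot\|_\infty$ to the unique proper stationary point $\bm s^*$. The convergence is exponential if the initial state has an exponential tail. More precisely, the following hold for all $\bm s(0)\in\mathcal S$ and $t\ge0$.

a) For every $r>1$ with $\rho r<1$,
\begin{equation}\label{Eq:rate}
\|\bm s(t)-\bm s^*\|\le e^{-(1-\rho r)t/M}\,\|\bm s(0)-\bm s^*\| .
\end{equation}

b) With constants $C,c>0$ depending only on $\rho$ and $p$,
\begin{equation}\label{Eq:global}
\|\bm s(t)-\bm s^*\|_\infty\le C\Bigl(e^{-ct}+\max_k s_{k,\lfloor ct\rfloor}(0)\Bigr).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{App:main}.

\subsection{Discussion of Initial States}\label{Sec:discussion}
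Neither condition in Theorem~\ref{thm:main} can be relaxed. The all-ones array $\bm 1\in\mathcal S$, in which every queue is infinite, is stationary. Uniqueness must therefore be understood among proper states. For convergence we have the following converse, proved in Appendix~\ref{App:converse}.

\begin{thm}\label{thm:converse}
Let $\bm s(0)\in\mathcal S$. If $\phi(\bm s(t))\to0$, then $\bm s(0)$ is proper. If $\phi(\bm s(t))=O(e^{-at})$ for some $a>0$, then $\bm s(0)$ has an exponential tail.
\end{thm}

For example, $s_{k,i}(0)=(i+1)^{-2}$ has finite mean workload, and its trajectory converges, but not exponentially. Thus \cite[Theorem~3]{wang} is false if read as giving an exponential rate from every workload distribution. Theorem~\ref{thm:main} gives such a rate in all cases where one exists.

The discrepancy comes from the inequality $\dot\phi\le-\phi/2$ in the proof of \cite[Lemma~2]{wang}, which is also used there for uniqueness. With $d_i=\bar s_i-\bar s_i^*\ge0$, the contribution of service to $\dot\phi$ is
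\[
-\sum_{i\ge1}\frac{d_i-d_{i+1}}{2^i}=-\frac{d_1}{2}+\sum_{i\ge2}\frac{d_i}{2^i},
\]
whereas that proof gives every level a negative coefficient. Service moves a discrepancy downward, which is why our weights $W_i$ increase with $i$.

\section{Related Work}
\textbf{Classical Po2}. With a single degree, Eq.~\eqref{Eq:ODE} is the supermarket model of Vvedenskaya \emph{et al.}~\cite{vdk} and Mitzenmacher~\cite{mitz}, where monotonicity is a standard tool. The closest predecessor of our proof is Mitzenmacher's exponential decay of a weighted $\ell^1$ potential~\cite[Theorem~3.6]{thesis}, restated in~\cite[Theorem~4.11]{rm}. We owe to it both the increasing weights and the observation that the stationary tail alone controls the upward rate. That proof starts from the explicit stationary point, differentiates the potential, and chooses the weights inductively up to a threshold and geometrically beyond it. Here the product in Eq.~\eqref{Eq:weights} replaces that construction and covers all degree classes at once. Graham~\cite{graham} proves exponential stability of the single-class model in weighted $\ell^2$ norms.

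\textbf{Order and contraction}. Crandall and Tartar~\cite{ct} show that an order-preserving map which conserves the integral is nonexpansive in $L^1$. The first step of Lemma~\ref{lem:contract}, reducing to an ordered pair by a lattice operation, is their device. Como \emph{et al.}~\cite{como} use a related principle for flow networks. Iterating a monotone map from the least element is likewise classical. Recently, Ying~\cite{ying} obtains a weighted $\ell^1$ contraction from the Jacobian of a heterogeneous Po2 model with buffer size two. You~\cite{you} uses an Euler construction, order and contraction for a mean-preserving flow with homogeneous servers. Neither of these two models includes Eq.~\eqref{Eq:ODE}.

\textbf{Mean field model on graphs}. Budhiraja \emph{et al.}~\cite{bmw} recover the classical limit on suitably regular graphs with diverging degrees. Goldsztajn \emph{et al.}~\cite{gbl} derive fluid limits on sparse dynamic graphs and use monotonicity to prove global attraction. The degree-indexed model studied here, its averaged drift in Eq.~\eqref{Eq:flux}, and the dominance property of its trajectories are from~\cite{wang}.

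\section{Conclusion}
In this paper, we derive existence, uniqueness and convergence for mean field D2D collaboration from two properties of one Euler step: it preserves order, and its average increments telescope. At every load below one, all workload distributions converge to the same stationary point. The convergence is exponential exactly when the initial workload has an exponential tail.

\appendices

\section{Proof of Dominance (Lemma~\ref{lem:euler})}\label{App:euler}
a) For $i\ge1$, Eq.~\eqref{Eq:ODE} gives
\begin{equation}\label{Eq:convex}
(T\bm s)_{k,i}=a\,s_{k,i-1}+(1-a-h)s_{k,i}+h\,s_{k,i+1},
\end{equation}
where $a=h\rho z_{k,i}(\bm s)\in[0,1-h]$. This is a convex combination, so it lies in $[0,1]$. It cannot decrease if we first raise $a$, because $s_{k,i-1}\ge s_{k,i}$, and then raise the three entries. All four quantities are nondecreasing in $\bm s$ and nonincreasing in $i$. Hence so is $(T\bm s)_{k,i}$, which proves both claims.

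b) This is the usual convergence of Euler's method. Extend $\bm F$ to all bounded arrays by clipping each coordinate of its argument to $[0,1]$. In $\|\cdot\|_\infty$, the extension is bounded by some $L$ and is $L$-Lipschitz, so the Picard--Lindel\"of theorem gives a unique global solution. For $h=t/m$, the error $e_j$ after $j$ steps satisfies $e_0=0$ and $e_{j+1}\le(1+hL)e_j+L^2h^2$. Thus $e_m\le Lhe^{Lt}\to0$. For large $m$ the iterates lie in the closed set $\mathcal S$ by a), and hence so does $\bm s(t)$.\qed

\section{Proof of Existence (Theorem~\ref{thm:exist})}\label{App:exist}
Let $\bm s^0$ be the empty state, with $s^0_{k,i}=0$ for $i\ge1$, and let $\bm s^{m+1}=T\bm s^m$. Since $\bm s^0$ is the least element of $\mathcal S$, Lemma~\ref{lem:euler} gives $\bm s^0\preceq\bm s^1\preceq\cdots$, that is, $\bm F(\bm s^m)\succeq\bm 0$. By Eq.~\eqref{Eq:convex}, $\bm s^m$ vanishes above level $m$. Summing Eq.~\eqref{Eq:flux} therefore yields
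\[
0\le\sum_{j\ge i}\bar F_j(\bm s^m)=f_i(\bm s^m)\le\rho\,\bar s^m_{i-1}-\bar s^m_i,
\]
so $\bar s^m_i\le\rho^i$. The coordinate-wise limit $\bm s^*\in\mathcal S$ obeys the same bound. Each coordinate of $T$ is a polynomial in finitely many variables, so $T\bm s^*=\bm s^*$.\qed

\section{Proof of Convergence and Uniqueness}
\subsection{Proof of Lemma~\ref{lem:contract}}\label{App:contract}
Let $\bm v=\bm s\wedge\bm y\in\mathcal S$ and $\bm u=\bm s-\bm v=(\bm s-\bm y)^+$. We may assume $\|\bm u\|<\infty$. Since $T\bm v$ lies below both $T\bm s$ and $T\bm y$,
\[
(T\bm s-T\bm y)^+\preceq\bm u':=T\bm s-T\bm v .
\]
It remains to bound $\|\bm u'\|$. Put
\[
J_i=\bar s_i\tilde s_i-\bar v_i\tilde v_i=\bar u_i\tilde s_i+\bar v_i\tilde u_i .
\]
Then $J_0=0$. For $i\ge1$, the bounds $\tilde s_i\le1$, $\tilde u_i\le\kappa\bar u_i$ and $\bar v_i\le\rho^i+\epsilon$ give
\[
0\le J_i\le(1+\kappa\rho^i)(1+\kappa\epsilon)\bar u_i .
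\]
By Eq.~\eqref{Eq:weights}, it follows that $w_{i+1}J_i\le r(1+\kappa\epsilon)w_i\bar u_i$.

The flux difference $f_i(\bm s)-f_i(\bm v)=\rho J_{i-1}-\bar u_i$ tends to $0$ as $i\to\infty$. Hence Eq.~\eqref{Eq:flux} telescopes to
\[
\sum_{j\ge i}\bar u'_j=\sum_{j\ge i}\bar u_j+h(\rho J_{i-1}-\bar u_i).
\]
Multiply by $w_i$ and sum over $i\ge1$. All series converge absolutely because $\sum_i w_i\bar u_i\le\|\bm u\|$. We obtain
\begin{align*}
\|\bm u'\|&=\|\bm u\|+h\sum_{i\ge1}(\rho\,w_{i+1}J_i-w_i\bar u_i)\\
&\le\|\bm u\|-h\bigl[1-\rho r(1+\kappa\epsilon)\bigr]\sum_{i\ge1}w_i\bar u_i\\
&\le(1-h\delta_\epsilon)\|\bm u\|,
\end{align*}
where the last step uses $w_i\ge W_i/M$ from Eq.~\eqref{Eq:W}.\qed

\subsection{Proof of Theorem~\ref{thm:unique}}\label{App:unique}
Let $\bm s$ be proper and stationary. By Eq.~\eqref{Eq:flux}, $f_i(\bm s)$ does not depend on $i$. It tends to $0$, so it vanishes. Thus $\bar s_i\le\rho\bar s_{i-1}$, which gives $\bar s_i\le\rho^i$ and $\|\bm s-\bm s^*\|<\infty$. Since $T\bm s=\bm s$, Eq.~\eqref{Eq:contract} forces $\bm s=\bm s^*$.\qed

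\subsection{Proof of Theorem~\ref{thm:main}}\label{App:main}
a) Apply Eq.~\eqref{Eq:contract} $m$ times with $h=t/m$ and let $m\to\infty$. Since $(1-\delta_0t/m)^m\to e^{-\delta_0t}$, Lemma~\ref{lem:euler} and Fatou's lemma give Eq.~\eqref{Eq:rate}. If $\bar s_i(0)=O(\theta^i)$, its right side is finite for any $r>1$ with $r\max(\rho,\theta)<1$. This proves exponential convergence.

b) We compare with a slightly raised copy of $\bm s^*$ that covers the initial tail. Fix $r$ as in a) and $\epsilon_0\in(0,1]$ such that $\delta:=\delta_{\epsilon_0}>0$. For an integer $n\ge0$, let $\epsilon=\max_ks_{k,n}(0)$. We claim that
\begin{equation}\label{Eq:claim}
\|\bm s(t)-\bm s^*\|_\infty\le C(r^ne^{-\delta t}+\epsilon),
\end{equation}
with $C$ independent of $n$, $t$ and $\bm s(0)$. The left side is at most $1$, so by taking $C\ge1/\epsilon_0$ we may assume $\epsilon\le\epsilon_0$.

Let $\bm y=(1-\epsilon)\bm s^*+\epsilon\bm 1\in\mathcal S$, so that $\bar y_i\le\rho^i+\epsilon_0$. As $\bm F(\bm s^*)=\bm 0$ and $z_{k,i}$ is linear,
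\[
F_{k,i}(\bm y)=\epsilon(1-\epsilon)\rho\,(s^*_{k,i-1}-s^*_{k,i})\,z_{k,i}(\bm 1-\bm s^*).
\]
Hence $\|\bm F(\bm y)\|\le B\epsilon$, where $B=(1+\kappa)\sum_{i\ge1}W_i\rho^i<\infty$. Since $T\bm y-\bm y=h\bm F(\bm y)$, Lemma~\ref{lem:contract} gives, for all $\bm s\in\mathcal S$,
\begin{align*}
\|(T\bm s-\bm y)^+\|&\le(1-h\delta)\|(\bm s-\bm y)^+\|+hB\epsilon,\\
\|(\bm s^*-T\bm s)^+\|&\le(1-h\delta)\|(\bm s^*-\bm s)^+\| .
\end{align*}
The array $(\bm s(0)-\bm y)^+$ vanishes at levels $i\ge n$. Iterating and passing to the limit as in a), we get
\begin{align*}
\|(\bm s(t)-\bm y)^+\|&\le e^{-\delta t}\sum_{1\le i<n}W_i+B\epsilon/\delta,\\
\|(\bm s^*-\bm s(t))^+\|&\le e^{-\delta t}\|\bm s^*\| .
\end{align*}
Now $|\bm s-\bm s^*|\preceq(\bm s-\bm y)^++(\bm s^*-\bm s)^++\epsilon\bm 1$, so Eq.~\eqref{Eq:claim} follows from Eq.~\eqref{Eq:W}. Taking $c=\delta/(1+\ln r)$ and $n=\lfloor ct\rfloor$ gives Eq.~\eqref{Eq:global}. Its right side tends to $0$ for every proper $\bm s(0)$.\qed

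\section{Proof of Necessity (Theorem~\ref{thm:converse})}\label{App:converse}
Dropping arrivals gives $(T\bm s)_{k,i}\ge(1-h)s_{k,i}+hs_{k,i+1}$ for $i\ge1$. By induction, $(T^m\bm s)_{k,i}\ge\mathbb E[s_{k,i+N}]$, where $N$ is binomial with parameters $m$ and $h$. Let $t\ge1$ be an integer and $h=t/m$. Markov's inequality gives $\mathbb P(N\le2t)\ge1/2$, so $\bar s_i(t)\ge\frac12\bar s_{i+2t}(0)$ by Lemma~\ref{lem:euler}. On the other hand, $\bar s_i(t)\le\rho^i+2^i\phi(\bm s(t))$. Therefore
\[
\bar s_{i+2t}(0)\le2\rho^i+2^{i+1}\phi(\bm s(t)).
\]
If $\phi(\bm s(t))\to0$, let $t\to\infty$ and then $i\to\infty$ to see that $\bm s(0)$ is proper. If $\phi(\bm s(t))=O(e^{-at})$, take $t=\ell i$ with a fixed integer $\ell\ge(\ln4)/a$. Then $\bar s_{(2\ell+1)i}(0)=O(\rho^i+2^{-i})$. Since $\bar s_j(0)$ is nonincreasing in $j$, the tail is exponential.\qed

\begin{thebibliography}{99}
\bibitem{wang} X.~Wang, J.~Ye, and J.~C.~S. Lui, ``Joint D2D collaboration and task offloading for edge computing: A mean field graph approach,'' in \emph{Proc. IEEE/ACM IWQoS}, 2021. Statements and proofs are cited from arXiv:2105.00766.
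\bibitem{mitz} M.~Mitzenmacher, ``The power of two choices in randomized load balancing,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~12, no.~10, pp.~1094--1104, 2001.
\bibitem{ct} M.~G. Crandall and L.~Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol.~78, no.~3, pp.~385--390, 1980.
\bibitem{vdk} N.~D. Vvedenskaya, R.~L. Dobrushin, and F.~I. Karpelevich, ``Queueing system with selection of the shortest of two queues: An asymptotic approach,'' \emph{Probl. Inf. Transm.}, vol.~32, no.~1, pp.~15--27, 1996.
\bibitem{thesis} M.~Mitzenmacher, ``The power of two choices in randomized load balancing,'' Ph.D. dissertation, University of California, Berkeley, 1996.
\bibitem{rm} D.~Rutten and D.~Mukherjee, ``Load balancing under strict compatibility constraints,'' arXiv:2008.07562, 2020.
\bibitem{graham} C.~Graham, ``Functional central limit theorems for a large network in which customers join the shortest of several queues,'' arXiv:math/0403538, 2004.
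\bibitem{como} G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' arXiv:1308.1993, 2013.
\bibitem{ying} L.~Ying, ``Second-order steady-state approximation of heterogeneous mean-field models,'' arXiv:2611.24123, 2026.
\bibitem{you} W.~You, ``Routing information and stationary limits in many-server load balancing,'' arXiv:2611.19766, 2026.
\bibitem{bmw} A.~Budhiraja, D.~Mukherjee, and R.~Wu, ``Supermarket model on graphs,'' arXiv:1712.07607, 2017.
\bibitem{gbl} D.~Goldsztajn, S.~C. Borst, and J.~S.~H. van Leeuwaarden, ``Fluid limits for interacting queues in sparse dynamic graphs,'' arXiv:2305.13054, 2023.
\end{thebibliography}

\end{document}
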